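\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\Wh}{\widehat{\mathbf{W}}}
\newcommand{\Wb}{\overline{\mathbf{W}}}
\newcommand{\Ws}{\overline{\mathbf{W}^2}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
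\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}
\title{The Price of the First-Moment Surrogate in\\ Decentralized Federated Learning over Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) over unreliable links mixes local models through a random matrix. Its convergence bounds involve the second moment of this matrix, while a recent distributed design of the aggregation weights optimizes the first moment as a surrogate. We ask what this substitution costs when links fail independently. Measured by the second-moment bound, the cost is unbounded for every number of devices $M\ge3$. Measured by the exact mean-square consensus rate, the worst-case cost is a factor $2+\Theta(1/M)$. In contrast, exact minimization of the second-moment bound has a worst-case cost that tends to $4$. In large networks, the surrogate therefore has a better guarantee than the objective it replaces. The main step is a comparison valid for all reliabilities and all feasible weights: the mean-square spectral gap lies between $\frac12-O(1/M)$ times and once the gap of the squared mean matrix, and the constant $\frac12$ is sharp. We also prove a dimension-free bound on the accumulated consensus error. It gives a non-convex DFL convergence bound whose only network parameter, besides $M$, is the surrogate.
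\end{abstract}

\section{Introduction}
Decentralized federated learning (DFL) trains a model without a parameter server. Each device alternates stochastic gradient steps with weighted averaging of the models it receives \cite{lian,koloskova}. On wireless links some models are lost, so the matrix that performs the averaging is random. The aggregation weights must be chosen before the losses are known.

The standard design minimizes the second-largest eigenvalue $\rho(\Ws)$ of the second moment of this matrix \cite{jakovetic,ye}. Zhai, Yuan, Wang, and Li \cite{zhai} bound the learning error in terms of $\rho(\Ws)$, but then minimize the second-largest eigenvalue modulus $\rho(\Wb)$ of the mean matrix, which suits distributed computation. They justify this surrogate by letting the number of devices grow while no single weight dominates. However, nothing forces a minimizer to spread its weights. It may put weight close to one on a bottleneck link. The two ends of that link then swap their models, which does not reduce the disagreement at all. This raises a question: \emph{how slow can the weights selected by the surrogate be, and would the second-moment objective select better ones?}

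Existing comparisons of the two moments do not cover such weights. Fagnani and Zampieri \cite{fagnani} show that the exact mean-square rate lies between $\rho(\Wb)^2$ and $\rho(\Ws)$, but the corresponding spectral gaps can have any ratio. Patterson, Bamieh, and El Abbadi \cite{patterson} characterize the exact rate under link failures and expand it for rare failures. Kar and Moura \cite{kar} use the mean Laplacian for topology design. For pairwise averaging the mixing matrices are projections, so the two moments coincide \cite{boyd}. The same reasoning applies after halving all weights and gives a factor-$4$ guarantee. The closest results concern continuous-time exchange models. Kim, Quattropani, and Sau \cite[Theorem 2.8]{kqs} compare higher-moment and first-moment gaps on arbitrary graphs. For symmetric exchanges with weights $w_{ij}$, their factor is $2\min(1-w_{ij})$, which vanishes as one weight approaches one. Caputo, Quattropani, and Sau \cite{cqs} reduce the gap of such models to two particles and prove sharp comparisons for Dirichlet redistribution, with constants that depend on the redistribution law.

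In this paper, we prove a comparison that is uniform in the weights and has the sharp leading constant. The underlying reason is that a device can swap with only one neighbor. Information that leaves a swapping pair must cross a link that does average, and the surrogate itself guarantees enough traffic on such links. The one-round quantity $\rho(\Ws)$ misses this effect. We then determine the worst-case loss of each objective as the network grows: it tends to $2$ for the surrogate and to $4$ for the second moment.

Section II describes the model, and Section III gives the convergence results. Section IV compares the two objectives. Section V constructs the networks that attain the bounds, and Section VI concludes. The longer proofs are in the appendices.

\textit{Notations:} The $i$-th coordinate vector is $\ee_i$ and the all-one vector is $\one$. We write $\bb_{ij}=\ee_i-\ee_j$ and $\mPi=\mI-\one\one\T/M$. The Euclidean and Frobenius norms are both $\norm{\cdot}$, with inner product $\langle\cdot,\cdot\rangle$. The spectral norm is $\norm{\cdot}_2$, and $\preceq$ is the semidefinite order. For a symmetric stochastic matrix $\mathbf A$, let $\rho(\mathbf A)=\norm{\mathbf A\mPi}_2$. The space of symmetric $M\times M$ matrices $\mY$ with $\mY\one=\mathbf 0$ is $\mathbb S$.

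\section{System Model}
We use the model of \cite{zhai}. A set of $M$ devices minimizes $f=\frac1M\sum_i f_i$, where $f_i(\xx)=\E F(\xx,\xi_i)$. In round $t$, link $\{i,j\}$ has state $s^{(t)}_{ij}=s^{(t)}_{ji}\in\{0,1\}$, which equals one with probability $p_{ij}$. A device replaces each lost model by its own. Given aggregation weights $\mW=(w_{ij})$, the mixing matrix and the training recursion are
\begin{equation}\label{eq:model}
\Wh^{(t)}=\mI-\sum_{i<j}w_{ij}s_{ij}^{(t)}\bb_{ij}\bb_{ij}\T,\qquad
\mX^{(t+1)}=\mX^{(t)}\Wh^{(t)}-\lambda\,\partial F(\mX^{(t)},\boldsymbol\xi^{(t)}).
\end{equation}
The columns of $\mX^{(t)}$ are the local models, those of $\partial F$ are the local stochastic gradients, and $\lambda>0$ is the learning rate. We omit the round index when it is irrelevant and set $\Wb=\E\Wh$ and $\Ws=\E[\Wh^2]$.

The quality of mixing is described by
\[
\phi_t(\xx)=\E\norm{\Wh^{(t-1)}\cdots\Wh^{(0)}\xx}^2,\qquad
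\phi_t=\max_{\xx}\phi_t(\xx),\qquad
r=\lim_{t\to\infty}\phi_t^{1/t},\qquad
\Gamma=\sup_{\xx}\sum_{t\ge0}\phi_t(\xx),
\]
where $\xx$ ranges over unit vectors orthogonal to $\one$. Table~\ref{tab} lists the main quantities.

\begin{table}[h]
\centering
\caption{Main Quantities}\label{tab}
\begin{tabular}{l|l}
\toprule
Notation & Meaning\\
\midrule
$\mP=(p_{ij})$ & Link reliabilities\\
$\rho_1=\rho(\Wb)$ & Surrogate objective\\
$\rho_2=\rho(\Ws)$ & Second-moment objective\\
$\tau=1/(1-\rho_1^2)$ & Relaxation time predicted by the surrogate\\
$r$ & Exact mean-square consensus rate\\
$\Gamma$ & Worst-case accumulated consensus error\\
\bottomrule
\end{tabular}
\end{table}

\section{Convergence Analysis}
The first two assumptions are in force throughout. The last two are needed only for Theorem~\ref{th:dfl}.

\begin{assumption}\label{as:link}
\rm (Independent links) We have $M\ge3$, and the states $s_{ij}^{(t)}$, $i<j$, $t\ge0$, are independent. The links with $p_{ij}>0$ form a connected graph.
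\end{assumption}
\begin{assumption}\label{as:w}
\rm (Feasible weights) The matrix $\mW$ is symmetric and entrywise nonnegative, and $\mW\one=\one$.
\end{assumption}
\begin{assumption}\label{as:smooth}
\rm (Smoothness) Each $\nabla f_i$ is $\omega$-Lipschitz, and $f\ge f^*>-\infty$.
\end{assumption}
\begin{assumption}\label{as:var}
\rm (Bounded variance) The samples are independent across devices and rounds, and independent of the links. The stochastic gradients are unbiased with variance at most $\alpha^2$. Moreover, $\frac1M\sum_i\norm{\nabla f_i(\xx)-\nabla f(\xx)}^2\le\beta^2$ for all $\xx$.
\end{assumption}

Assumption~\ref{as:w} describes the whole feasible set of \cite{zhai}. In particular, self-weights may vanish. Put $\sigma_{ij}^2=w_{ij}^2p_{ij}(1-p_{ij})$. By independence,
\begin{equation}\label{eq:T}
\cT(\mY):=\E[\Wh\mY\Wh]=\Wb\mY\Wb+\sum_{i<j}\sigma_{ij}^2(\bb_{ij}\T\mY\bb_{ij})\,\bb_{ij}\bb_{ij}\T .
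\end{equation}
The operator $\cT$ is self-adjoint on $\mathbb S$ and preserves $\preceq$. Also, $\phi_t(\xx)=\xx\T\cT^t(\mPi)\xx$ for $\xx\perp\one$. The following facts are standard; see \cite{fagnani,patterson}.

\begin{proposition}\label{pr:basic}
The rate $r$ is both the spectral radius and the largest eigenvalue of $\cT$ on $\mathbb S$. Furthermore, $\rho_1^2\le r\le\rho_2$ and $1/(1-r)\le\Gamma$.
\end{proposition}
\begin{proof}
Independence of the rounds makes $\phi_t$ submultiplicative, so $r$ exists and $r\le\phi_1=\rho_2$. Jensen's inequality gives $\phi_t\ge\rho_1^{2t}$. Since $\pm\mY\preceq\norm{\mY}_2\mPi$ on $\mathbb S$, the norm of $\cT^t$ on $(\mathbb S,\norm{\cdot}_2)$ is $\phi_t$. Hence $r$ is the spectral radius. Splitting $\mY=\mY_+-\mY_-$ into positive and negative parts gives $|\langle\mY,\cT(\mY)\rangle|\le\langle\mY_++\mY_-,\cT(\mY_++\mY_-)\rangle$. Thus $\cT(\mY)=r\mY$ for some nonzero $\mY\succeq0$. For this matrix, $\sum_t r^t\Tr\mY=\sum_t\langle\mY,\cT^t(\mPi)\rangle\le\Gamma\Tr\mY$.
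\end{proof}

The next inequality bounds the fluctuations of the links in terms of the mean matrix.

\begin{proposition}\label{pr:jensen}
We have $\sum_{i<j}2w_{ij}p_{ij}(1-p_{ij})\,\bb_{ij}\bb_{ij}\T\preceq\mI-(\Wb)^2$.
\end{proposition}
\begin{proof}
With $p_{ii}=0$, we have $(\Wb\xx)_i=\sum_jw_{ij}[(1-p_{ij})x_i+p_{ij}x_j]$. By convexity,
\[
(\Wb\xx)_i^2\le\sum_jw_{ij}\big[(1-p_{ij})x_i^2+p_{ij}x_j^2-p_{ij}(1-p_{ij})(x_i-x_j)^2\big].
\]
Sum over $i$ and use the symmetry of $\mW$ and $\mP$.
\end{proof}

Taking $\mY=\mI$ in \eqref{eq:T} now gives $1-\rho_2\ge(1-\max_{i\ne j}w_{ij})(1-\rho_1^2)$. This confirms the reasoning of \cite{zhai} for small weights, but it degenerates when one weight approaches one. The next two theorems, proved in Appendices~\ref{app:1} and~\ref{app:2}, hold uniformly.

\begin{theorem}\label{th:gamma}
If $\rho_1<1$, then
\[
\tau\le\frac1{1-r}\le\Gamma\le10\,\tau .
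\]
\end{theorem}

\begin{theorem}\label{th:sharp}
For all link reliabilities and all feasible weights,
\[
\frac12\Big(1-\frac{27}M\Big)(1-\rho_1^2)\le1-r\le1-\rho_1^2 .
\]
For no $M\ge3$ can $27/M$ be replaced by a number smaller than $1/(M-1)$.
\end{theorem}

Together, they give
\begin{equation}\label{eq:kappa}
\frac{1-\rho_1^2}{\kappa_M}\le1-r\le1-\rho_1^2,\qquad
\kappa_M=\begin{cases}10,&3\le M\le33,\\ 2M/(M-27),&M\ge34.\end{cases}
\end{equation}

\begin{remark}
Neither $M\ge3$ nor independence across links can be dropped. If $M=2$, $w_{12}=1$, and $p_{12}=\frac12$, then $\rho_1=0$ and $r=1$. For even $M\ge4$, put weight $2/M$ on each link of a balanced complete bipartite graph, and let all links succeed or fail together with probability $\frac12$. Then $\rho_1=\frac12$, but the vector equal to $\pm1$ on the two sides keeps its norm, so $r=1$.
\end{remark}

Theorem~\ref{th:gamma} gives contraction over $O(\tau)$ rounds with no dimension factor, which is the type of condition used in \cite{koloskova}. We derive the resulting learning bound directly in Appendix~\ref{app:3}.

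\begin{theorem}\label{th:dfl}
Let Assumptions~\ref{as:link}--\ref{as:var} hold, with $\rho_1<1$ and $\lambda\le1/(160\,\omega\tau)$. If all devices start from one model with loss $f_0$, then
\[
\frac1T\sum_{t=0}^{T-1}\E\Big\lVert\nabla f\Big(\frac{\mX^{(t)}\one}M\Big)\Big\rVert^2
\le\frac{2(f_0-f^*)}{\lambda T}+\frac{\lambda\omega\alpha^2}M
+8\lambda^2\omega^2\big(\kappa_M\tau\alpha^2+(80\tau)^2\beta^2\big).
\]
\end{theorem}

\begin{remark}
This bound increases with $\rho_1$, so minimizing the surrogate minimizes a valid learning bound for every $M\ge3$. In \cite[Theorem 1]{zhai}, the admissible learning rate is proportional to $1-\sqrt{\rho_2}$. The next section shows that this can be arbitrarily smaller than $1/\tau$ at the optimized weights.
\end{remark}

\section{Comparison of Weight Optimization Objectives}
\subsection{Loss of an Objective}
For given $\mP$, let $\rho_1^\star$, $\rho_2^\star$, and $r^\star$ be the minima of $\rho_1$, $\rho_2$, and $r$ over feasible weights. They exist by compactness. They are all below one, as the choice $\mW=\one\one\T/M$ shows. We define the \emph{loss} of $\mW$ as
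\[
L(\mW)=\frac{1-r^\star}{1-r(\mW)},
\]
the factor by which its mean-square relaxation time exceeds the best possible one. For $k=1,2$, let $L_k(M)$ be the supremum of $L(\mW)$ over all networks of $M$ devices and all minimizers $\mW$ of $\rho_k$.

\subsection{Worst-Case Loss}
\begin{theorem}\label{th:price}
The following statements hold for $M\ge3$.
\begin{enumerate}
\item[(a)] For each fixed $M$, the ratio $(1-\rho_2^\star)/(1-\rho_2(\mW))$ is unbounded over networks and minimizers $\mW$ of $\rho_1$.
\item[(b)] The surrogate objective satisfies $2+\frac1{M-1}\le L_1(M)\le\kappa_M$. Hence $L_1(M)=2+\Theta(1/M)$.
\item[(c)] The second-moment objective satisfies $4-O(M^{-1/4})\le L_2(M)\le4$.
\end{enumerate}
The lower bounds hold however ties between minimizers are broken.
\end{theorem}
\begin{proof}
If $\mW$ minimizes $\rho_1$, then \eqref{eq:kappa} gives $1-r^\star\le1-(\rho_1^\star)^2\le\kappa_M(1-r(\mW))$. This is the upper bound in (b).

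The halved weights $(\mI+\mW)/2$ have mixing matrix $(\mI+\Wh)/2$. Its spectrum lies in $[0,1]$, so it dominates its own square. Therefore
\begin{equation}\label{eq:half}
1-\rho_2^\star\ge\frac{1-\rho_1^\star}2\ge\frac{1-(\rho_1^\star)^2}4\ge\frac{1-r^\star}4 .
\end{equation}
A minimizer of $\rho_2$ has $r\le\rho_2^\star$, which gives the upper bound in (c). Part (a) and the lower bounds follow from Propositions~\ref{pr:one} and~\ref{pr:two} below.
\end{proof}

\begin{remark}
For $M=200$, the size of the largest experiment in \cite{zhai}, part (b) reads $2.005\le L_1\le2.313$. Exact optimization is not needed: by \eqref{eq:kappa}, weights whose $\tau$ is within a factor $C$ of the minimum have loss at most $C\kappa_M$. Our statements concern the objectives and do not depend on the algorithm that minimizes them.
\end{remark}

\section{Extremal Networks}
\subsection{Network Settings}
We first record two bounds valid for all weights. For a proper nonempty set of devices $U$, let $q_U=M/(|U|(M-|U|))$. Then
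\begin{equation}\label{eq:cut}
1-\rho_1\le q_U\sum_{i\in U,\,j\notin U}p_{ij}w_{ij},\qquad
1-\rho_2\le2q_U\sum_{i\in U,\,j\notin U}p_{ij}w_{ij}(1-w_{ij}).
\end{equation}
Both follow from the test vector $\mPi\one_U$, where $\one_U$ is the indicator of $U$. Its squared norm is $1/q_U$. For the second bound, one round reduces this squared norm by $\sum_iy_i(1-y_i)$, where $y_i=\sum_j\widehat w_{ij}$ and $j$ runs over the side of the cut opposite to $i$. It remains to use $y_i(1-y_i)\le\sum_j\widehat w_{ij}(1-\widehat w_{ij})$ and take expectations.

Our examples consist of weakly coupled clusters, a setting also analyzed by perturbation in \cite{yi}. We take $p_{ij}=1$ inside a cluster and $p_{ij}=\varepsilon\pi_{ij}$ between clusters, and let $\varepsilon\to0$ with $M$ fixed. Call $\mW$ \emph{regular} if, at $\varepsilon=0$, each cluster block of $\Wb$ has positive entries. Suppose that the inter-cluster weights sum to less than one at each device, or to at most one at a singleton cluster. A small common weight inside the clusters then completes them to a regular $\mW$.

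Let $\mathbb V$ be the space of vectors that are orthogonal to $\one$ and constant on each cluster. For fixed regular $\mW$,
\begin{subequations}\label{eq:pert}
\begin{align}
1-\rho_1&=\varepsilon\min_{\xx}\sum\pi_{ij}w_{ij}(x_i-x_j)^2+o(\varepsilon),\label{eq:p1}\\
1-\rho_2&=2\varepsilon\min_{\xx}\sum\pi_{ij}w_{ij}(1-w_{ij})(x_i-x_j)^2+o(\varepsilon),\label{eq:p2}\\
1-r&=\varepsilon\min_{\mY}\sum\pi_{ij}w_{ij}\big[2\norm{\mY\bb_{ij}}^2-w_{ij}(\bb_{ij}\T\mY\bb_{ij})^2\big]+o(\varepsilon).\label{eq:p3}
\end{align}
\end{subequations}
The sums run over inter-cluster links. The minima are over unit $\xx\in\mathbb V$ and over $\mY\in\mathbb S$ with $\norm{\mY}=1$ and columns in $\mathbb V$.

To see this, consider $\Wb$ and $\Ws$ on $\one^\perp$, and $\cT$ on $\mathbb S$. At $\varepsilon=0$, their eigenspaces for the eigenvalue one are the spaces just described, and their other eigenvalues lie in $(-1,1)$. The first-order changes of an eigenvalue of a self-adjoint family are the eigenvalues of its derivative compressed to the eigenspace \cite[Ch.~II]{kato}. Differentiating $\Wb$ and \eqref{eq:T} gives \eqref{eq:pert}.

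\subsection{One Remote Device}
Take the clusters $\{1\}$ and $\{2,\dots,M\}$. Fix $\theta\in(0,1)$, and set $\pi_{12}=1$ and $\pi_{1j}=\theta$ for $j\ge3$. Here the surrogate moves almost all the weight of device $1$ to its best link.

\begin{proposition}\label{pr:one}
As $\varepsilon\to0$, every minimizer $\mW$ of $\rho_1$ satisfies
\[
\frac{1-\rho_2}{1-\rho_2^\star}\to0,\qquad
\frac{1-r}{1-\rho_1^2}\le\frac12\Big(1-\frac1{M-1}\Big)+o(1),\qquad
L(\mW)\ge\theta\Big(2+\frac1{M-1}\Big)-o(1).
\]
\end{proposition}
\begin{proof}
Let $q=M/(M-1)$. The space $\mathbb V$ is spanned by the unit vector $\xx=\sqrt q\,\mPi\ee_1$, and $(x_1-x_j)^2=q$ for $j\ge2$. Applying \eqref{eq:p1} to regular weights with $w_{12}$ arbitrarily close to one gives $1-\rho_1^\star\ge q\varepsilon-o(\varepsilon)$. By \eqref{eq:cut}, all weights satisfy $1-\rho_1\le q\varepsilon[w_{12}+\theta(1-w_{12})]$. Hence every minimizer has $w_{12}\to1$ and $1-\rho_1^2=2q\varepsilon+o(\varepsilon)$.

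For such weights, \eqref{eq:cut} gives $1-\rho_2\le4q\varepsilon(1-w_{12})=o(\varepsilon)$. With \eqref{eq:half}, this proves the first claim.

Next, $Z=\sum_{j\ge2}\widehat w_{1j}$ satisfies $\E Z\le\varepsilon$ and $\E Z^2\ge\varepsilon w_{12}^2$. By Proposition~\ref{pr:basic}, $r\ge\langle\xx\xx\T,\cT(\xx\xx\T)\rangle=\E(1-qZ)^2$. Thus $1-r\le q(2-q)\varepsilon+o(\varepsilon)$, which proves the second claim.

Finally, take regular weights with $w_{1j}=1/(M-1)$ for all $j\ge2$. By \eqref{eq:p3}, $1-r^\star\ge\theta q\big(2-\frac q{M-1}\big)\varepsilon-o(\varepsilon)$. The last claim follows from $\big(2-\frac q{M-1}\big)/(2-q)=\frac{2M-1}{M-1}$.
\end{proof}

Letting $\theta\to1$ gives the lower bound in Theorem~\ref{th:price}(b).

\subsection{Two Remote Clusters}
Let $M\ge81$, $\eta=1/\lfloor M^{1/4}\rfloor$, and $n=\eta^{-2}$, so that $\eta\le\frac13$ and $n/M\le\eta^2$. Take two clusters $U$ and $V$ of size $n$, and a hub cluster $H$ of size $M-2n\ge n$. Devices $1$ and $2$ lie in $H$, and device $3$ lies in $U$. The only inter-cluster links are
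\[
\pi_{13}=1,\qquad \pi_{2j}=\eta\quad(j\in U),\qquad \pi_{2j}=1\quad(j\in V).
\]
The second-moment objective credits link $\{1,3\}$ with at most $\max_w w(1-w)=\frac14$. It therefore treats $U$ as the bottleneck and diverts most of the weight of device $2$ away from $V$.

\begin{proposition}\label{pr:two}
As $\varepsilon\to0$, every minimizer $\mW$ of $\rho_2$ satisfies
\[
L(\mW)\ge\frac{4(1-\eta)(1-\eta^2)^2}{1+16\eta}-o(1).
\]
\end{proposition}
\begin{proof}
A vector $\xx\in\mathbb V$ with cluster values $x_U,x_V,x_H$ satisfies
\begin{equation}\label{eq:hub}
\norm{\xx}^2\le\norm{\xx-x_H\one}^2=n\big[(x_U-x_H)^2+(x_V-x_H)^2\big].
\end{equation}
Consider regular weights with $w_{13}=\frac12$, in which device $2$ spreads weight $\frac34-2\eta$ evenly over $U$ and weight $\frac14+\eta$ evenly over $V$. Each of these weights of device $2$ is at most $\eta^2$. For each of $U$ and $V$, the sum of $\pi_{ij}w_{ij}(1-w_{ij})$ over its outgoing links is therefore at least $B=\frac14+\frac34\eta-3\eta^2$. By \eqref{eq:p2} and \eqref{eq:hub}, $1-\rho_2^\star\ge2\varepsilon B/n-o(\varepsilon)$.

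Now let $\mW$ minimize $\rho_2$, and put $\chi=\sum_{j\in V}w_{2j}$. Since $q_U=q_V\le1/(n(1-\eta^2))$, the second bound of \eqref{eq:cut} for $U$ yields
\[
\tfrac14+\eta(1-\chi)\ge(1-\eta^2)B-o(1)\ge\tfrac14+\tfrac34\eta-\tfrac72\eta^2-o(1).
\]
Hence $\chi\le\frac14+4\eta$ for small $\varepsilon$. The first bound of \eqref{eq:cut} for $V$ then gives
\begin{equation}\label{eq:slow}
1-r(\mW)\le2(1-\rho_1(\mW))\le\frac{2\varepsilon(\frac14+4\eta)}{n(1-\eta^2)} .
\end{equation}

For comparison, take regular weights whose only inter-cluster entries are $w_{13}=1-\eta$ and $w_{2j}=(1-\eta)/n$ for $j\in V$. The projection of an inter-cluster $\bb_{ij}$ onto $\mathbb V$ has squared norm at most $2/n=2\eta^2$. In \eqref{eq:p3} we thus have $(\bb_{ij}\T\mY\bb_{ij})^2\le2\eta^2\norm{\mY\bb_{ij}}^2$. Applying \eqref{eq:hub} to each row of $\mY$ gives $1-r^\star\ge2\varepsilon(1-\eta^2)(1-\eta)/n-o(\varepsilon)$. Dividing by \eqref{eq:slow} completes the proof.
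\end{proof}

By Theorem~\ref{th:price}(b), on this network and for small $\varepsilon$, the gap $1-r$ of every surrogate minimizer is at least $2-O(M^{-1/4})$ times that of every second-moment minimizer.

\section{Conclusions}
With independent link failures and at least three devices, the mean mixing matrix determines the mean-square consensus gap up to a factor $2+O(1/M)$. Minimizing its mixing rate can make the second-moment bound arbitrarily poor. Nevertheless, its worst-case loss in the exact gap tends to $2$, against $4$ for the second-moment objective, and it supports a learning bound of its own.

The constants $2$ and $4$ are sharp, while $10$ and $27$ have not been optimized. The comparison of the two objectives concerns the worst-case asymptotic consensus rate. It does not rank them on every network or learning task, where other features of the weights also matter \cite{colla}. The best constant in Theorem~\ref{th:gamma} remains open.

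\appendices
\section{Proof of Theorem~\ref{th:gamma}}\label{app:1}
By Proposition~\ref{pr:basic}, only the last inequality needs proof. Fix $n\ge1$ and put $\mG=\sum_{t<n}\cT^t(\mPi)$ and $\Lambda=\norm{\mG}_2$. It suffices to show $\Lambda\le10\tau$. We have $\mG\in\mathbb S$ and
\begin{equation}\label{eq:sub}
0\preceq\mG\preceq\mPi+\cT(\mG).
\end{equation}

\textit{Step 1: Reduction to one link.} Let $g_{ij}=\frac12\bb_{ij}\T\mG\bb_{ij}$. Relabel the devices so that $\{1,2\}$ maximizes $w_{ij}g_{ij}$ over all pairs, and write $g=g_{12}$. By \eqref{eq:T}, \eqref{eq:sub}, and Proposition~\ref{pr:jensen},
\[
\mG-\Wb\mG\Wb\preceq\mPi+w_{12}\,g\,\big(\mI-(\Wb)^2\big).
\]
Multiply on the left and right by $(\Wb)^t$ and sum over $t\ge0$. Since $\rho_1<1$, this gives $\mG\preceq(\tau+w_{12}g)\mPi$. With $k=\Lambda-g\ge0$ and $\delta=1-w_{12}$, we obtain
\begin{equation}\label{eq:k}
k+\delta g\le\tau .
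\end{equation}
In particular $\delta\Lambda\le\tau$, so we are done if $\delta>\frac13$. Assume from now on that $\delta\le\frac13$.

\textit{Step 2: Dissipation next to this link.} Let $\vv=\bb_{12}/\sqrt2$ and write $\Wh\vv=\vartheta\vv+\zz$ with $\zz\perp\vv$. For $i=1,2$, put $\ell_i=\sum_{j\ge3}\widehat w_{ij}\le\delta$, and let $\ell=\ell_1+\ell_2$. Then
\[
|\vartheta|=\Big|\frac{\widehat w_{11}+\widehat w_{22}}2-\widehat w_{12}\Big|\le\frac{\widehat w_{11}+\widehat w_{22}}2+\widehat w_{12}=1-\frac\ell2,
\]
\[
\norm{\zz}^2=\frac{(\ell_1-\ell_2)^2}4+\frac12\sum_{j\ge3}(\widehat w_{1j}-\widehat w_{2j})^2\le\frac34(\ell_1^2+\ell_2^2).
\]
Hence $\vartheta^2\le1-\ell+\delta\ell/2$, $\norm{\zz}\le\sqrt3\,\ell/2$, and $\norm{\zz}^2\le3\delta\ell/4$. The Cauchy--Schwarz inequality for the matrix $\Lambda\mI-\mG\succeq0$ gives
\[
|\vv\T\mG\zz|=|\vv\T(\Lambda\mI-\mG)\zz|\le\sqrt{k\Lambda}\,\norm{\zz}.
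\]
Combining these estimates,
\[
(\Wh\vv)\T\mG(\Wh\vv)\le g-\ell D,\qquad D=g-\tfrac12\delta g-\sqrt{3k\Lambda}-\tfrac34\delta\Lambda .
\]
Evaluating \eqref{eq:sub} at $\vv$ now yields $D\,\E\ell\le1$.

\textit{Step 3: The pair cannot be isolated.} Since $M\ge3$ and $1-\rho_1\ge1/(2\tau)$,
\[
\E\ell=(\ee_1+\ee_2)\T(\mI-\Wb)(\ee_1+\ee_2)\ge(1-\rho_1)\Big(2-\frac4M\Big)\ge\frac1{3\tau}.
\]
Thus $D\le3\tau$. On the other hand, \eqref{eq:k} and $\delta\le\frac13$ give
\[
D=\Lambda-\sqrt{3k\Lambda}-\big(k+\tfrac34\delta k+\tfrac54\delta g\big)\ge\Lambda-\sqrt{3\tau\Lambda}-\tfrac54\tau .
\]
So $x=\Lambda/\tau$ satisfies $x-\sqrt{3x}\le17/4$. The left side is increasing for $x\ge10$, and $10-\sqrt{30}>17/4$. Hence $x<10$.\hfill$\square$

\section{Proof of Theorem~\ref{th:sharp}}\label{app:2}
The upper bound is in Proposition~\ref{pr:basic}, and the sharpness statement follows from Proposition~\ref{pr:one}. For the lower bound we may assume $\gamma:=1-\rho_1^2>0$. Let $c_{ij}\ge0$ be the entries of $(\Wb)^2$. Then, for all $\xx\in\mathbb R^M$,
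\begin{equation}\label{eq:poin}
\cE(\xx):=\xx\T\big(\mI-(\Wb)^2\big)\xx=\sum_{i<j}c_{ij}(x_i-x_j)^2\ge\gamma\norm{\mPi\xx}^2 .
\end{equation}
Put $\gamma'=(1-27/M)\gamma$. We first prove a version of \eqref{eq:poin} in which the sign on one link is reversed. It uses the classical fact that a $1$-Lipschitz map, applied entrywise, does not increase any term of $\cE$.

\begin{lemma}\label{le:fold}
Let $\yy\perp\one$ and $i\ne j$. Put $c=c_{ij}$, $Q=\cE(\yy)-c(y_i-y_j)^2$, and $m=\sum_{l\ne i,j}y_l^2$. Then
\[
\tfrac32Q+c\big[(y_i+y_j)^2+m\big]\ge\gamma'\norm{\yy}^2 .
\]
\end{lemma}
\begin{proof}
We use only \eqref{eq:poin} and the nonnegativity of its coefficients, so we may rescale them to have $\gamma=1$. If $y_iy_j\ge0$, the claim follows directly from \eqref{eq:poin}. Otherwise, by symmetry, assume $y_i=a$ and $y_j=-b$ with $a\ge b>0$. Put $d_\pm=a\pm b$. Then $\norm{\yy}^2=\frac12(d_+^2+d_-^2)+m$, and \eqref{eq:poin} reads
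\begin{equation}\label{eq:plain}
Q+cd_+^2\ge\norm{\yy}^2 .
\end{equation}
We claim that also
\begin{equation}\label{eq:folded}
Q+cd_-^2+\bar c\,m\ge(1-18/M)\norm{\yy}^2,\qquad \bar c=\max\{1,c\}.
\end{equation}
For real $s$, apply \eqref{eq:poin} to the vector with entries $|y_l-s|$. Since $\yy\perp\one$, this gives
\begin{equation}\label{eq:shift}
Q+c(d_-+2|s|)^2\ge\norm{\yy}^2+Ms^2-\frac1M\Big(\sum_l|y_l-s|\Big)^2 .
\end{equation}
Let $h=\sqrt{m/M}$.

If $c\ge2$, take $s=0$. Then $\sum_l|y_l|\le d_++Mh$, and $(d_++Mh)^2/M\le2d_+^2/M+2m$. As $d_+^2\le2\norm{\yy}^2$, this proves \eqref{eq:folded}.

If $c<2$, consider $s=\pm h/2$. The average of $\sum_l|y_l-s|$ over the two signs is
\[
\sum_l\max\{|y_l|,h/2\}\le d_++Mh .
\]
This inequality is trivial for $h=0$. For $h>0$, bound the terms $l=i,j$ by $|y_l|+h/2$ and the other terms by $h/2+y_l^2/(2h)$. Using the better sign in \eqref{eq:shift} and expanding, we get
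\[
Q+cd_-^2\ge\norm{\yy}^2-\tfrac34m-2(d_++cd_-)h-\frac{d_+^2+cm}M .
\]
Here $2(d_++cd_-)h\le4\bar c\,ah\le\bar c^{\,2}m/4+16a^2/M$. Moreover, $(3+\bar c^{\,2})/4\le\bar c$ for $\bar c\in[1,2]$, and $16a^2+d_+^2+cm\le18\norm{\yy}^2$. This proves \eqref{eq:folded}.

For $c\ge1$, the lemma follows from \eqref{eq:folded} and $Q\ge0$. For $c<1$, add $(\frac12+c)$ times \eqref{eq:folded} to $(1-c)$ times \eqref{eq:plain}, and subtract the identity $\frac14(d_+^2+d_-^2)+\frac m2=\frac12\norm{\yy}^2$. The result is
\[
\tfrac32Q+cm+\big(c^2+\tfrac c2-\tfrac14\big)d_-^2-\big(c-\tfrac12\big)^2d_+^2\ge(1-27/M)\norm{\yy}^2 .
\]
Since $d_+\ge d_-$, the last two terms on the left add up to at most $\frac{3c-1}2d_-^2\le cd_-^2$.
\end{proof}

Now let $\mY\in\mathbb S$ have columns $\mY_1,\dots,\mY_M$. By Proposition~\ref{pr:basic}, it suffices to show that
\[
\Delta:=2\big(\norm{\mY}^2-\langle\mY,\cT(\mY)\rangle\big)-\gamma'\norm{\mY}^2\ge0 .
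\]

\textit{Step 1: Decomposition over links.} By the Cauchy--Schwarz inequality, $\Tr(\mY\Wb\mY\Wb)\le\norm{\Wb\mY}^2$. By the symmetry of $\mY$,
\[
\norm{\mY}^2-\norm{\Wb\mY}^2=\sum_i\cE(\mY_i)=\sum_{i<j}c_{ij}\norm{\mY\bb_{ij}}^2 .
\]
Define $\cF(\xx)=\frac32\cE(\xx)-\gamma'\norm{\xx}^2$, so that $\cF\ge\frac12\cE\ge0$ on $\one^\perp$. We use the two sums above with weights $\frac32$ and $\frac12$. Then \eqref{eq:T} gives
\[
\Delta\ge\sum_i\cF(\mY_i)+\sum_{i<j}\Big[\tfrac12c_{ij}\norm{\mY\bb_{ij}}^2-2\sigma_{ij}^2(\bb_{ij}\T\mY\bb_{ij})^2\Big].
\]
Let $u_{ij}=w_{ij}(1-p_{ij})$. The weight constraint gives $\overline w_{ii}\ge\sum_{j\ne i}u_{ij}$. We may therefore assign a fraction $u_{ij}/\overline w_{ii}$ of $\cF(\mY_i)$ to each link $\{i,j\}$ with $\sigma_{ij}>0$. Thus $\Delta$ is at least the sum, over these links, of
\[
\Delta_{ij}=\frac{\cF(\mY_i)}\mu+\frac{\cF(\mY_j)}\nu+\frac c2\norm{\yy}^2-2\sigma_{ij}^2(y_i-y_j)^2,
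\]
where $\mu=\overline w_{ii}/u_{ij}\ge1$, $\nu=\overline w_{jj}/u_{ij}\ge1$, $c=c_{ij}$, and $\yy=\mY_i-\mY_j$.

\textit{Step 2: Each link contributes a nonnegative amount.} Since $\sigma_{ij}^2=\overline w_{ij}u_{ij}$,
\[
(\mu+\nu)\sigma_{ij}^2=\overline w_{ij}(\overline w_{ii}+\overline w_{jj})\le c .
\]
Put $\zz=\sqrt{\nu/\mu}\,\mY_i+\sqrt{\mu/\nu}\,\mY_j$. As $\cF$ is a quadratic form,
\[
(\mu+\nu)\Big(\frac{\cF(\mY_i)}\mu+\frac{\cF(\mY_j)}\nu\Big)=\cF(\yy)+\cF(\zz).
\]
The symmetry of $\mY$ gives $\bb_{ij}\T\mY_i=y_i$ and $\bb_{ij}\T\mY_j=y_j$. Hence
\[
\cF(\zz)\ge\frac c2(z_i-z_j)^2=\frac c2\Big(\frac\nu\mu y_i^2+\frac\mu\nu y_j^2+2y_iy_j\Big).
\]
Since $\mu,\nu\ge1$, we have $\mu+\nu\ge2$, and both $\mu+\nu+\nu/\mu$ and $\mu+\nu+\mu/\nu$ are at least $3$. With $Q$ and $m$ as in Lemma~\ref{le:fold}, we conclude that
\begin{align*}
(\mu+\nu)\Delta_{ij}
&\ge\cF(\yy)+\frac c2\big(3y_i^2+3y_j^2+2y_iy_j+2m\big)-2c(y_i-y_j)^2\\
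&=\tfrac32Q+c\big[(y_i+y_j)^2+m\big]-\gamma'\norm{\yy}^2\ge0 .
\end{align*}
Hence $\Delta\ge0$, and $1-r\ge\gamma'/2$.\hfill$\square$

\section{Proof of Theorem~\ref{th:dfl}}\label{app:3}
We follow the descent and consensus scheme of \cite{lian,koloskova}. Since $\phi_t(\xx)$ is nonincreasing in $t$, we have $(t+1)\phi_t\le\Gamma$. For $n=\lfloor4\Gamma\rfloor$, submultiplicativity gives $\phi_t\le4^{-\lfloor t/n\rfloor}$. By Theorem~\ref{th:gamma},
\[
S:=\sum_{t\ge0}\sqrt{\phi_t}\le2n\le80\tau .
\]
Let $\partial f(\mX)$ be the matrix of exact local gradients, and let $\mathbf N^{(j)}$ be the gradient noise in round $j$. Put $\Xi_t=(\E\norm{\mX^{(t)}\mPi}^2/M)^{1/2}$. Unrolling \eqref{eq:model} from $\mX^{(0)}\mPi=\mathbf 0$ gives
\[
\mX^{(t)}\mPi=-\lambda\sum_{j<t}\big(\mathbf N^{(j)}+\partial f(\mX^{(j)})\big)\mPi\,\Wh^{(j+1)}\cdots\Wh^{(t-1)} .
\]

Given all link states, the noise vectors of different devices or rounds are orthogonal in $L^2$. By Proposition~\ref{pr:basic} and \eqref{eq:kappa}, the noise part of the sum thus has second moment at most
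\[
\alpha^2\sum_{l\ge0}\langle\mPi,\cT^l(\mPi)\rangle\le\frac{M\alpha^2}{1-r}\le M\kappa_M\tau\alpha^2 .
\]
For the other part, $\norm{\partial f(\mX^{(j)})\mPi}\le\sqrt M\beta+\omega\norm{\mX^{(j)}\mPi}$, and $\mX^{(j)}$ is independent of the later mixing matrices. Minkowski's inequality therefore gives
\[
\Xi_t\le\lambda\Big(\alpha\sqrt{\kappa_M\tau}+S\beta+S\omega\max_{j<t}\Xi_j\Big).
\]
As $\lambda S\omega\le\frac12$, induction yields $\Xi_t\le2\lambda(\alpha\sqrt{\kappa_M\tau}+S\beta)$. Hence $\Xi_t^2\le8\lambda^2(\kappa_M\tau\alpha^2+(80\tau)^2\beta^2)$.

Mixing preserves the average $\bar\xx_t=\mX^{(t)}\one/M$. The vector $\mathbf g_t=\partial f(\mX^{(t)})\one/M$ satisfies $\E\norm{\mathbf g_t-\nabla f(\bar\xx_t)}^2\le\omega^2\Xi_t^2$. By smoothness and $\lambda\omega\le1$,
\begin{align*}
\E f(\bar\xx_{t+1})
&\le\E f(\bar\xx_t)-\lambda\E\langle\nabla f(\bar\xx_t),\mathbf g_t\rangle+\frac{\omega\lambda^2}2\Big(\E\norm{\mathbf g_t}^2+\frac{\alpha^2}M\Big)\\
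&\le\E f(\bar\xx_t)-\frac\lambda2\E\norm{\nabla f(\bar\xx_t)}^2+\frac{\lambda\omega^2}2\Xi_t^2+\frac{\omega\lambda^2\alpha^2}{2M}.
\end{align*}
Summing over $t<T$ and dividing by $\lambda T/2$ proves the theorem.\hfill$\square$

\end{document}
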